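# APPROXIMATING THE CONNECTED MAXIMUM k-COLORABLE SUBGRAPH OF A CHORDAL GRAPH

Claude

*Autonomous unpublished manuscript*

We ask how well the largest connected $k$-colorable induced subgraph of an $n$-node chordal graph can be approximated when $k$ is part of the input. If $\alpha k\ln\ln n$ colors may be used, where $\alpha>0$ is fixed and $n$ is large, then the ratio $\exp((\ln n)^\gamma)$ is achievable in polynomial time for every $\gamma>1-\alpha$. It is achievable for no $\gamma<1-\alpha$, unless NP has quasi-polynomial algorithms. With only $k$ colors we obtain the ratio $O(n^\varepsilon)$ in polynomial time, for every $\varepsilon>0$, and the ratio $n^{O(1/\log\log n)}$ in quasi-polynomial time. Under the Exponential Time Hypothesis, the last ratio is optimal for quasi-polynomial time up to the constant in the exponent.

*Keywords:* Chordal graph, $k$-colorable, connected subgraph, approximation threshold

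## 1. Introduction

Graphs in this paper are finite, simple and undirected. A graph $G(V,E)$ has $n=|V|$ nodes, and each node $v$ has a nonnegative rational weight $w_v$. By a *subgraph* we always mean the subgraph $G(U)$ induced by a set $U$ of nodes, and we call $U$ connected or $k$-colorable when $G(U)$ is. A graph is *chordal* if it has no induced cycle of length four or more; see [6] for background. A running time is *quasi-polynomial* if it is $\exp((\ln n)^{O(1)})$. The *Exponential Time Hypothesis* (ETH) [7] implies that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

The *connected maximum $k$-colorable subgraph problem* asks, given $G$ and $k$, for a connected $k$-colorable subgraph of largest weight. We denote this weight by $\mathrm{opt}_k(G)$. An algorithm has *ratio* $\rho$ if it returns a connected subgraph of weight at least $\mathrm{opt}_k(G)/\rho$. The subgraph must be $k$-colorable unless we explicitly allow more colors.

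Yannakakis and Gavril [12] studied this problem on chordal graphs, together with the version that does not require connectivity. They solved both by a dynamic program that takes $n^{O(k)}$ time, and showed NP-hardness when $k$ is part of the input. The version without connectivity has since turned out to be easy to approximate: Chakaravarthy and Roy [1] obtained ratio 2, and DeHaan and Friggstad [2] gave a polynomial-time approximation scheme. We know of no work on approximating the connected version on chordal graphs. Does it also have an approximation scheme? If not, how many additional colors make up for the connectivity requirement?

We show that no constant ratio is possible unless P = NP, and that the number of colors needed has a sharp threshold at $k\ln\ln n$. For every $\varepsilon>0$ and large $n$, a polynomial algorithm using $(1+\varepsilon)k\ln\ln n$ colors has ratio $1+o(1)$. With $(1-\varepsilon)k\ln\ln n$ colors, even a polylogarithmic ratio would give quasi-polynomial algorithms for NP. More generally, under the same assumption on NP, the best ratio with $\alpha k\ln\ln n$ colors is $\exp((\ln n)^{1-\alpha})$ up to an arbitrarily small change in the exponent $1-\alpha$ (Corollary 2.5 and Theorem 3.2).

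With only $k$ colors, we give a polynomial algorithm of ratio $10n^{10/\ln k}$ for $k\ge 8$. Combined with the dynamic program of [12], it yields the following bounds (Corollary 2.6 and Theorem 3.3).

- In polynomial time, the ratio $O(n^\varepsilon)$ is achievable for every $\varepsilon>0$.
- In quasi-polynomial time, the best ratio is $n^{\Theta(1/\log\log n)}$, assuming ETH. The same holds in polynomial time for instances with $k\ge\ln n$.
- In time $\exp(O(n^\varepsilon))$, for small $\varepsilon$, the best ratio is $2^{\Theta(1/\varepsilon)}$, assuming ETH.

We do not know whether $n^{O(1/\log\log n)}$ is achievable in polynomial time for all $k$. Our algorithms are deterministic and allow weights, and our lower bounds hold for unit weights.

Several ingredients come from earlier work. Sampling from a linear program and discarding nodes with too many earlier neighbors is the method of [2]. Dividing a variable by the value of an ancestor comes from Garg, Konjevod and Ravi [5], and our partition of the graph adapts the heavy paths of Sleator and Tarjan [11]. The lower bounds amplify a gap by composing an instance with itself, as in [8], and pass from partial covers to full covers by iteration, as in [4].

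## 2. Chordal graphs

Let $G(V,E)$ be a connected chordal graph and $r$ one of its nodes. Lexicographic breadth-first search from $r$ [10] orders $V$ so that $r$ comes first, every other node has an earlier neighbor, and the earlier neighbors of each node are pairwise adjacent. Let $A(v)$ be the set of earlier neighbors of $v$, and let $A[v]=A(v)\cup\{v\}$. If $U$ is $k$-colorable, then $|A[v]\cap U|\le k$ for all $v$. Conversely, if this inequality holds for all $v\in U$, then greedy coloring shows that $U$ is $k$-colorable.

For $v\ne r$, let the *father* $f(v)$ be the last node of $A(v)$. This defines a spanning tree $T$ rooted at $r$. We write $T_v$ for the set consisting of $v$ and its descendants, and say that $u$ is *above* $v$ if it is a proper ancestor of $v$. We have $A(v)\subseteq A[f(v)]$, and repeated use of this inclusion gives:

**(P)** If $u\in A(v)$, then $u$ is above $v$, and $u\in A(a)$ for every node $a\ne u$ on the path of $T$ from $u$ to $v$.

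An edge with exactly one end in $T_a$ therefore has its other end in $A(a)$. Hence:

**(Q)** A connected set with nodes both inside and outside $T_a$ meets $A(a)$.

Write $x(S)=\sum_{v\in S}x_v$, and consider the linear program that maximizes $\sum_v w_vx_v$ subject to

$$y_r=1,\qquad y_v\le y_{f(v)}\quad(v\ne r),\tag{1}$$

$$0\le x_v\le y_v\quad(v\in V),\tag{2}$$

$$y_v\le x(A(v))\quad(v\ne r),\tag{3}$$

$$x(A[v])\le ky_v\quad(v\in V).\tag{4}$$

Every connected $k$-colorable set $U$ containing $r$ gives a feasible solution. Let $x$ be its characteristic vector, and let $y_v$ be 1 if $A[v]$ meets $U$ and 0 otherwise. Then $y_r=1$, and (2) and (4) are clear. If $v\neq r$ and $y_v=1$, then $A(v)$ meets $U$, by definition when $v\notin U$ and by (Q) when $v\in U$. This gives (3), and it gives (1) because $A(v)\subseteq A[f(v)]$.

We shall round an optimal solution $(x,y)$. The tree $T$ may be very deep, so we first divide it into pieces that can be connected internally with few colors.

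**Lemma 2.1.** *Let $b\ge2$ be an integer. In polynomial time we can partition $T$ into subtrees, called regions, and find a subset $F_C$ of each region $C$, such that:*

*(a) $F_C$ is connected and contains the top node of $C$, and every node of $C-F_C$ has a neighbor in $F_C$;*

*(b) the union of all the sets $F_C$ is $2(b-1)$-colorable;*

*(c) every downward path of $T$ meets at most $D=1+\log_b n$ regions.*

**Proof.** We describe the region with top node $c$, starting with $c=r$. The set
$$H=\{v\in T_c : |T_v|>|T_c|/b\}$$
is a subtree containing $c$. It has at most $b-1$ leaves, since the sets $T_z$ of different leaves $z$ are disjoint. For each leaf $z$ of $H$, take a shortest path of $G$ from $c$ to $z$ that uses only nodes on the path of $T$ from $c$ to $z$. This is an induced path, and so it is 2-colorable. Let $F_C$ be the union of these paths. It is connected and $2(b-1)$-colorable. Put
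$$C=\{v\in T_c : A[v]\cap F_C\ne\emptyset\}.$$

Every $a\in H-\{c\}$ has a leaf of $H$ in $T_a$, so $F_C$ meets $A(a)$ by (Q). Thus $H\subseteq C$. If $v\in C-H$, then $F_C$ meets $A(v)\subseteq A[f(v)]$, and so $f(v)\in C$. It follows that $C$ is a subtree with top $c$, and that (a) holds.

The rest of $T_c$ is a disjoint union of sets $T_{c'}$ with $c'\notin H$, and we repeat the construction at each such $c'$. Since $|T_{c'}|\le|T_c|/b$, we obtain (c). Finally, every later neighbor of a node of $F_C$ lies in $C$. So no edge joins the sets $F_C$ of two different regions, which gives (b). □

Fix rational numbers $\lambda>0$ and $0<\eta\le1$, and put
$$\theta=1-e^{-\lambda},\qquad \delta=e^{-\eta^2\lambda k/3},\qquad L=(1+\eta)\lambda k .$$
Let $t(v)$ be the top node of the region of $v$. Form a random set $R$ by including each node $u$ independently with probability
$$p_u=\min\{1,\ \lambda x_u/y_{t(u)}\},$$
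where $p_u=0$ if $x_u=0$. For every node $v$ we have
$$\sum_{u\in A(v)}p_u\le\lambda k.\tag{5}$$
Indeed, if $y_v=0$, then all the terms vanish by (4). Otherwise $y_{t(u)}\ge y_v$ for $u\in A(v)$ by (1), and (4) gives the bound.

If $R$ meets $A(t(u))$, let $\pi(u)$ be the *highest* node of $R\cap A(t(u))$. It lies in a region above that of $u$. We say that $v$ is *anchored* if $v\in R$ and the sequence $v,\pi(v),\pi(\pi(v)),\dots$ reaches the region of $r$. The sequence stops there, and we call it the *chain* of $v$.

**Lemma 2.2.** *Every node $v$ is anchored with probability at least $\theta^Dx_v$.*

**Proof.** Assume $x_v>0$. Let $C_0,\dots,C_d$ be the regions on the path from $r$ to $v$. Let $c_j$ be the top of $C_j$ and put $Y_j=y_{c_j}$, so that $1=Y_0\ge\dots\ge Y_d\ge x_v$. Let $\mathcal E_j$ be the event that $R$ meets each of $A(c_1),\dots,A(c_j)$. It depends only on the choices made in $C_0,\dots,C_{j-1}$.

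If $v\in R$ and $\mathcal E_d$ holds, then $v$ is anchored. This joint event is preserved when nodes are added to $R$. To bound its probability from below, we may therefore replace each $p_u$, for $u\in C_i$, by the smaller number $1-\exp(-\lambda x_u/Y_i)$.

We prove by induction that $\Pr[\mathcal E_j]\ge\theta^jY_j$. The case $j=0$ is trivial. Fix $j\geq 1$. For $i<j$, let $\mathcal B_i$ be the event that $R$ meets $A(c_j)\cap C_i$, and put
$$m_i=x(A(c_j)\cap C_i),\qquad q_i=\exp(-\lambda m_i/Y_j).$$
The event $\mathcal B_i$ fails with probability $\exp(-\lambda m_i/Y_i)$. Since $Y_i\ge Y_j$, and since $s(1-e^{-a/s})$ is nondecreasing in $s>0$ for every $a\ge0$, we have
$$\Pr[\text{not }\mathcal B_i]\ge q_i,\qquad Y_i\Pr[\mathcal B_i]\ge Y_j(1-q_i).$$

By (P), a node of $A(c_j)\cap C_i$ belongs to all of $A(c_{i+1}),\dots,A(c_j)$. So $\mathcal E_i$ and $\mathcal B_i$ together imply $\mathcal E_j$. Consider, for $i=0,\dots,j-1$, the event that $\mathcal E_i$ and $\mathcal B_i$ hold while $\mathcal B_{i+1},\dots,\mathcal B_{j-1}$ fail. These $j$ events are disjoint, and within each of them the conditions concern different regions. By the induction hypothesis,
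$$\Pr[\mathcal E_j]\ \ge\ \theta^{j-1}Y_j\sum_{i<j}(1-q_i)\prod_{i<l<j}q_l\ =\ \theta^{j-1}Y_j\Bigl(1-\prod_{i<j}q_i\Bigr).$$
By (3) we have $\sum_i m_i\ge Y_j$, so the last product is at most $e^{-\lambda}$. This completes the induction.

The event $v\in R$ is independent of $\mathcal E_d$. By concavity, its probability is at least $1-\exp(-\lambda x_v/Y_d)\ge\theta x_v/Y_d$. The lemma follows because $d+1\le D$. □

We next discard nodes in order to limit the number of colors. For an anchored node $u$, let $I(u)$ be the set of nodes strictly between $u$ and $\pi(u)$ in $T$. If $t(u)=r$, let $I(u)$ be the set of all nodes above $u$. We call $u$ *light* if
$$|R\cap A(u)\cap I(u)|\le L.$$
A node is *good* if it is anchored and every node of its chain is light. Let $W$ be the set of good nodes. The algorithm returns
$$U=W\cup\bigcup\{F_C : C\text{ meets }W\},$$
or $\{r\}$ if $W$ is empty.

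The set $U$ is connected. Indeed, if a region $C$ contains a good node $u$, then $U\cap C$ is connected by Lemma 2.1(a). Unless $C$ is the region of $r$, its top node is adjacent to $\pi(u)$, which is a good node in a higher region.

To count colors, let $u$ be good. A node of $R\cap A(u)$ above $\pi(u)$ would belong to $A(t(u))$ by (P), contrary to the choice of $\pi(u)$. Hence $R\cap A[u]$ consists of $u$, at most $L$ nodes of $I(u)$, and possibly $\pi(u)$. So $W$ needs at most $L+2$ colors, and by Lemma 2.1(b) the set $U$ needs at most $L+2b$.

It remains to show that discarding does little harm. Being anchored can be a very rare event, so we have to bound the loss conditionally on it.

**Lemma 2.3.** *For every node $v$,*
$$\Pr[v\text{ is good}]\ge(1-\delta)^D\Pr[v\text{ is anchored}].$$
*Moreover, $\Pr[v\text{ is good}]$ can be computed in polynomial time, even if the $p_u$ are replaced by arbitrary rational probabilities.*

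**Proof.** Call a sequence $v=u_0,u_1,\dots,u_s$ *admissible* if $t(u_s)=r$ and
$$u_{i+1}\in A(t(u_i))\quad(0\le i<s),\qquad u_{i+2}\notin A(t(u_i))\quad(0\le i<s-1).$$
For $i<s$, let $I_i$ be the set of nodes strictly between $u_i$ and $u_{i+1}$ in $T$, and let $I_s$ be the set of nodes above $u_s$. Put $J_0=\emptyset$, and $J_i=I_i\cap A(t(u_{i-1}))$ for $i\ge1$.

We claim that a sequence is the chain of $v$ if and only if it is admissible, all its nodes are in $R$, and $R$ misses every $J_i$. Necessity is immediate from the definition of $\pi$. For sufficiency, we show by downward induction on $i<s$ that $R\cap A(t(u_i))$ has no node above $u_{i+1}$. Such a node $a$ cannot lie in $I_{i+1}$, because $R$ misses $J_{i+1}$. This settles the case $i=s-1$. For smaller $i$, admissibility gives $a\ne u_{i+2}$, so $a$ is above $u_{i+2}$. Then $a\in A(t(u_{i+1}))$ by (P), contrary to the induction hypothesis. The claim follows.

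The sets $I_0,\dots,I_s$ and $\{u_0,\dots,u_s\}$ are pairwise disjoint. An admissible sequence is therefore the chain of $v$ with probability $\prod_i p_{u_i}\Pr[R\cap J_i=\emptyset]$. The probability that it is the chain and that $v$ is good equals
$$\prod_{i=0}^{s}p_{u_i}g_i,\qquad\text{where}\quad g_i=\Pr\bigl[R\cap J_i=\emptyset\ \text{ and }\ |R\cap A(u_i)\cap I_i|\le L\bigr].\tag{6}$$
Given $R\cap J_i=\emptyset$, the count in (6) is a sum of independent 0–1 variables, whose mean is at most $\lambda k$ by (5). By the Chernoff bound [9], it exceeds $(1+\eta)\lambda k$ with probability at most $\delta$. Thus $g_i\ge(1-\delta)\Pr[R\cap J_i=\emptyset]$. Since $s+1\le D$, summing over all admissible sequences proves the inequality.

Formula (6) is valid for any probabilities. The factor $g_i$ depends only on $u_{i-1},u_i,u_{i+1}$, as far as these exist, and it is computed by the usual recurrence for a sum of independent 0–1 variables. Admissibility is also a condition on at most three consecutive nodes at a time. So the sum of (6) over all admissible sequences can be evaluated by dynamic programming over pairs of consecutive nodes. All intermediate values are multilinear in the $p_u$ with integer coefficients, and they have polynomial length. □

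By Lemmas 2.2 and 2.3, the expected weight of $W$ is at least $(\theta(1-\delta))^D\sum_v w_vx_v$, and this expectation can be computed exactly. Keeping the regions and $L$ fixed, we replace the probabilities one at a time by 0 or 1, choosing each time a value that does not decrease the expectation. This produces deterministically a set $R$ for which $W$ has at least the stated weight. We run the procedure for every node $r$, within its connected component, and keep the best result. We have proved the following theorem.

**Theorem 2.4.** *Given a weighted chordal graph $G$, integers $k\ge1$ and $b\ge2$, and rationals $\lambda>0$ and $0<\eta\le1$, we can find in polynomial time a connected subgraph that needs at most $(1+\eta)\lambda k+2b$ colors and has weight at least*
$$\Bigl[(1-e^{-\lambda})\bigl(1-e^{-\eta^2\lambda k/3}\bigr)\Bigr]^{1+\log_b n}\,\mathrm{opt}_k(G).$$

**Corollary 2.5.** *Fix $\alpha>0$ and $\gamma>1-\alpha$. There is a polynomial algorithm that, for all $k$ and all weighted chordal graphs with sufficiently many nodes, uses at most $\alpha k\ln\ln n$ colors and has ratio $\exp((\ln n)^\gamma)$.*

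**Proof.** Choose $0<\beta<\alpha$ with $\gamma>1-\beta$, and a rational $0<\eta\le1$ with $(1+\eta)\beta<\alpha$. If $k<3/\eta^2$, we solve the problem exactly by [12]. Otherwise we apply Theorem 2.4 with $b=2$ and an integer $\lambda$ between $\beta\ln\ln n$ and $\beta\ln\ln n+2$. For large $n$, the number of colors is at most $\alpha k\ln\ln n$. Both factors in the bracket are at least $1-(\ln n)^{-\beta}$. The logarithm of the ratio is therefore $O((\ln n)^{1-\beta})$, which is eventually less than $(\ln n)^\gamma$. □

When $\alpha>1$ we may take $\gamma<0$, and the ratio tends to 1.

**Corollary 2.6.** *On weighted chordal graphs, using only $k$ colors, the ratio $10n^{10/\ln k}$ is achievable in polynomial time for $k\ge8$. For arbitrary $k$ and every fixed $0<\varepsilon\le 1$, we can achieve*

*(a) ratio $O(n^\varepsilon)$ in polynomial time;*

*(b) ratio $n^{O(1/\log\log n)}$ in time $n^{O(\log n)}$, and in polynomial time if $k\ge\ln n$;*

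*(c) ratio $2^{O(1/\varepsilon)}$ in time $\exp(O(n^\varepsilon))$.*

**Proof.** For $k\ge8$, take $\lambda=1/4$, $\eta=1$ and $b=\lfloor k/4\rfloor$. At most $k$ colors are used. The bracket in Theorem 2.4 is at least $(1-e^{-1/4})(1-e^{-2/3})>1/10$. Since $b\ge k^{1/4}$, the ratio is at most $10^{1+\log_bn}\le10n^{10/\ln k}$.

Given $h\ge8$, use this algorithm when $k\ge h$ and the dynamic program of [12] when $k<h$. The time is $n^{O(h)}$ and the ratio is at most $10n^{10/\ln h}$. The three statements follow by taking $h$ to be the larger of 8 and, respectively, $e^{10/\varepsilon}$, $\ln n$ and $n^{\varepsilon/2}$. □

The running times in (b) and (c) omit a factor polynomial in the length of the weights.

## 3. Trees of split graphs

A graph is *split* if its nodes can be divided into a set of pairwise adjacent nodes and an independent set. Split graphs are chordal, and identifying one node of a chordal graph with one node of another gives a chordal graph. Our hard instances are obtained by gluing together, in this way, copies of a split graph like the one in the reduction of [12]. All weights in this section equal 1.

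An instance of Set Covering consists of a set $X$ of $N$ elements and a family $\mathcal F$ of subsets whose union is $X$. We use the following theorem of Dinur and Steurer [3, Corollary 1.5], which strengthens a result of Feige [4]: *for every fixed $\varepsilon>0$, it is NP-hard, under a polynomial-time reduction, to approximate the size of a smallest cover within a factor $(1-\varepsilon)\ln N$.*

Let $M\ge\max\{8,\,N+|\mathcal F|+1\}$ and $d\ge1$ be integers. Let $S$ be the split graph with a *root*, a *set node* for each member of $\mathcal F$, and an *element node* for each member of $X$. The root and the set nodes are pairwise adjacent, and each element node is adjacent to the sets that contain it.

The graph $G_d$ has one copy of $S$ at level 1. For $i<d$, every element node of a copy at level $i$ is identified with the root of a new copy at level $i+1$. The $N^d$ element nodes at level $d$ are called *terminals*. So far there are at most
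$$1+(M-1)(1+N+\dots+N^{d-1})\le M^d$$
nodes. We attach $M^{2d}$ pendant nodes to every terminal, and add isolated nodes until the total is exactly $n=M^{4d}$. The graph $G_d$ is chordal.

**Lemma 3.1.** *Suppose that $X$ can be covered by $k$ sets. Given a connected $K$-colorable subgraph of $G_d$ with at least $\mathrm{opt}_{k+1}(G_d)/\rho$ nodes, where $\rho\geq 1$, we can find in time polynomial in $n$ at most $K$ sets that leave uncovered at most the fraction*
$$\varphi=\frac{\ln\rho+2n^{-1/8}}{d}$$
*of $X$.*

**Proof.** Take in every copy the root, the $k$ sets of a cover and all element nodes, and add all pendant nodes. The resulting subgraph is connected and $(k+1)$-colorable. Thus $\mathrm{opt}_{k+1}(G_d)\ge M^{2d}N^d$.

Let $U$ be the node set of the given subgraph. It contains at most $K$ set nodes of each copy, since these are pairwise adjacent. Choose the copy in which they cover the most elements, and return its sets. If no copy covers any element, return one nonempty set. Let $s\ge1$ be the number of elements covered.

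Call an element node *active* if $U$ contains it or a node in the part of $G_d$ hanging from it. Suppose that a copy has two or more active element nodes. As $U$ is connected, each of them is adjacent to a set node of that copy lying in $U$. So every copy has at most $s$ active element nodes. Moreover, if a copy below level 1 has an active element node, then its root is active. Hence at most $s^d$ terminals are active, and $|U|\le M^d+M^{2d}s^d$. It follows that
$$(s/N)^d\ge 1/\rho-M^{-d}.$$

If $\rho\ge M^{d/2}$, then $\varphi>1$ and there is nothing to prove. Otherwise $(s/N)^d\ge(1-n^{-1/8})/\rho$, where $n^{-1/8}=M^{-d/2}<1/2$. Taking logarithms gives $1-s/N\le\ln(N/s)\le\varphi$. □

Suppose that we have an algorithm which finds such subgraphs, with $\varphi<1$. We apply the lemma, delete the covered elements and repeat, keeping the same $M$ and $d$. The remaining elements can always be covered by $k$ sets. After at most $1+\ln N/\ln(1/\varphi)$ rounds we obtain a cover of size at most
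$$K\Bigl(1+\frac{\ln N}{\ln(1/\varphi)}\Bigr).\tag{7}$$
In the next two proofs, $k$ is the size of a smallest cover. It need not be known, since we can try each value for this many rounds and keep the best cover found. We take $M=N+|\mathcal F|+1$ for the original instance, and assume that it exceeds any required constant.

**Theorem 3.2.** *Fix $\alpha>0$ and $\gamma<1-\alpha$. Unless every problem in NP is solvable in quasi-polynomial time, no quasi-polynomial algorithm uses at most $\alpha k\ln\ln n$ colors and has ratio $\exp((\ln n)^\gamma)$ for all $k$ and all sufficiently large chordal graphs.*

**Proof.** Assume that there is such an algorithm. Choose positive constants $\alpha'$, $a$ and $a'$, in this order, so that
$$\alpha<\alpha'<1-\gamma,\qquad \frac1a<1-\gamma-\alpha',\qquad \mu=\frac{\alpha}{\alpha'}+\frac{\alpha(a+2)}{a'}<1 .$$
If $k\le(\ln M)^{a'}$, exhaustive search finds a smallest cover in quasi-polynomial time. We may therefore assume that $N\ge k>(\ln M)^{a'}$.

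Let $d=\lceil(\ln M)^a\rceil$ and $\ell=\ln n=4d\ln M$. Then $\ln M\le\ell^{1/a}$, and for large $M$,
$$\ln\ell\le(a+2)\ln\ln M\le\frac{a+2}{a'}\ln N.$$
Run the algorithm on $G_d$ with $k+1$ in place of $k$. In Lemma 3.1 we have $K\le\alpha(k+1)\ln\ell$ and, again for large $M$,
$$\varphi\le\frac{2\ell^\gamma}{d}=8\ell^{\gamma-1}\ln M\le8\ell^{\gamma-1+1/a}\le\ell^{-\alpha'}.$$
By (7), we obtain a cover of size at most
$$(k+1)\Bigl(\alpha\ln\ell+\frac{\alpha}{\alpha'}\ln N\Bigr)\le\mu(k+1)\ln N.$$
Since $k>(\ln M)^{a'}$ tends to infinity with $M$, this is at most $(1-\varepsilon)k\ln N$ for a fixed $\varepsilon>0$. The size $n$ is quasi-polynomial in $M$, and hence so is the total running time. The theorem now follows from [3]. □

**Theorem 3.3.** *Consider the connected maximum $k$-colorable subgraph problem on chordal graphs, with $k$ part of the input and no additional colors.*

*(a) Unless P = NP, no polynomial algorithm has a constant ratio.*

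*(b) Under ETH, for every $a\ge1$ there is a $c>0$ such that no algorithm with running time $\exp(O((\ln n)^a))$ has ratio $n^{c/\ln\ln n}$. This holds even for instances with $k\ge\ln n$.*

*(c) Under ETH, there is a $c>0$ such that, for all sufficiently small $\varepsilon>0$, no algorithm with running time $\exp(O(n^\varepsilon))$ has ratio $e^{c/\varepsilon}$.*

**Proof.** Suppose that an algorithm has ratio at most $e^{d/100}$ on the graphs $G_d$. Apply Lemma 3.1 with $K=k+1$. For large $M$ we have $\varphi\le 1/100+2n^{-1/8}<e^{-4}$, so (7) gives a cover of size at most
$$(k+1)\bigl(1+\tfrac14\ln N\bigr)\le\tfrac34k\ln N,$$
provided that $\ln N\ge8$. Instances with smaller $N$ can be solved exactly in polynomial time. Part (a) follows from [3] by taking $d$ to be a large constant.

The reduction in [3] is polynomial. Under ETH there is therefore a constant $\sigma>0$ such that the factor $\frac34\ln N$ cannot be achieved in time $\exp(O(M^\sigma))$.

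For (b), take $d=\lceil M^{\sigma/(2a)}\rceil$. Then $(\ln n)^a=(4d\ln M)^a=O(M^\sigma)$, so the reduction and the algorithm run within the forbidden time. Also $\ln\ln n\ge\ln d\ge(\sigma/2a)\ln M$, which gives $\ln n/\ln\ln n\le8ad/\sigma$. With $c=\sigma/(800a)$, the ratio is at most $e^{d/100}$, a contradiction. If $k<\ln n$, the algorithm is not needed, because exhaustive search finds a smallest cover in time $M^{O(\ln n)}=\exp(O(M^\sigma))$.

For (c), let $\varepsilon\le\sigma/4$ and take $d=\lfloor\sigma/(4\varepsilon)\rfloor\ge\sigma/(8\varepsilon)$. Then $n^\varepsilon\le M^\sigma$. With $c=\sigma/800$ we have $e^{c/\varepsilon}\le e^{d/100}$, again a contradiction. □

## 4. Interval graphs

The lower bounds depend on the branching of $G_d$. For comparison, we note that on interval graphs the connected problem can be solved exactly in polynomial time, with weights and with $k$ in the input. This is a simple extension of the total unimodularity argument given in [12] for the version without connectivity.

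The maximal cliques of an interval graph can be ordered as $c_1,\dots,c_m$, with $m\le n$, so that the cliques containing any one node are consecutive [6]. For $i\le j$, keep only the nodes all of whose cliques are among $c_i,\dots,c_j$, and maximize $\sum_v w_vx_v$ subject to $0\le x_v\le1$ and
$$x(c_h)\le k\quad(i\le h\le j),\qquad x(c_h\cap c_{h+1})\ge1\quad(i\le h<j).$$
A nonzero integer solution is $k$-colorable. It is also connected, since any two consecutive cliques share a chosen node. Conversely, a connected $k$-colorable set satisfies these constraints when $c_i$ and $c_j$ are the first and last cliques that it meets.

List the rows in the order $c_i,\ c_i\cap c_{i+1},\ c_{i+1},\dots,c_j$. The ones in every column are then consecutive, so the matrix is totally unimodular. Hence $O(n^2)$ linear programs suffice to find an optimum.
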